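# THE PRICE OF A DYNAMIC ADVERSARY IN NOISY DECISION TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each answer in a noisy decision tree is correct either with probability exactly $p$ (the *static* adversary) or with a varying probability that is at least $p$ (the *dynamic* adversary). This paper shows that the two models differ by the largest possible factor. An explicit total Boolean function of $N$ variables, which can be taken to be monotone, has deterministic trees of depth $O(N)$ in the first model. In the second it requires depth $\Omega(N\log N)$, even of probabilistic trees. The lower bound holds as soon as the error rate of a variable may change once, by an arbitrarily small constant. Two general simulations complement it. A tree with $L$ possible query sequences can be protected against the dynamic adversary at the cost of a factor $O(\log\log L)$, and this is optimal. Error rates that are unknown but never change cost only a constant factor.

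**Key words.** fault-tolerance, noisy computation, decision trees, semirandom models, lower bounds

**AMS subject classifications.** 68M15, 68Q17, 68Q87

## 1. Introduction.

The designer of a fault-tolerant system seldom knows the failure rate of a component, and usually has only an upper bound on it. The analysis, however, is often carried out as if every component failed at exactly that rate. One hopes that nothing essential is lost, since any deviation makes the components more reliable.

Feige, Raghavan, Peleg and Upfal [7] defined noisy decision trees under both assumptions. They proved their lower bounds for an exact rate and their upper bounds for a bounded one, and the bounds matched for every symmetric function. We ask whether the two assumptions lead to the same complexity for all functions. They do not: making a few answers slightly more reliable can turn a function as easy as OR into one as hard as PARITY.

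**1.1. Model.** Fix a constant $p\in(1/2,1)$ and let $q=1-p$. A noisy decision tree queries Boolean variables $x_1,\dots,x_N$, possibly repeatedly. A *probabilistic* tree may also toss coins. An adversary, who knows the input, sets the probability with which each answer is correct. We consider three kinds of adversary.

- The *static* adversary [7] always uses $p$.
- A *constant* adversary [3] chooses $p_i\in[p,1]$ for each $i$, and uses it for all queries to $x_i$.
- A *dynamic* adversary [7] chooses a value in $[p,1)$ at each node. The value may depend on all earlier answers and coin tosses.

A tree computes $f$ with *tolerance* $Q$ if it errs with probability at most $Q$ for every input and every permitted adversary. Let $D^{\rm stat}_Q(f)$, $D^{\rm const}_Q(f)$ and $D^{\rm dyn}_Q(f)$ be the least depths of probabilistic trees that do so. We omit $Q$ when it is $1/3$. Implicit constants may depend on $p$.

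A tree of depth $T$ designed for the static adversary can always be protected against a dynamic one. We recover each queried variable by a majority of $O(\log T)$ queries and then add the noise ourselves. Hence

$$D^{\rm stat}(f)\le D^{\rm dyn}(f)=O\big(D^{\rm stat}(f)\log N\big).\tag{1}$$

The question is whether the logarithm is ever needed.

An obvious candidate is the problem of deciding whether the input has at least $N/2+\sqrt N$ or at most $N/2-\sqrt N$ ones. Averaging $O(N)$ answers solves it when the noise is static, and a dynamic adversary defeats this method by shifting the average. Nevertheless, the problem has dynamic depth $O(N)$, by a different method (§4). A separation has to exploit the exact noise rate in a less direct way.

**1.2. Related previous work.** It was observed in [7] that static noise supplies random bits to a deterministic tree, whereas dynamic noise need not. That distinction disappears when the tree has its own coins, and it gives no lower bound above $N$.

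Superlinear lower bounds were proved for symmetric functions in [7], and for almost all functions by Reischuk and Schmeltz [21] and by Evans and Pippenger [5]. Gu, Li and Xu [9], [10] obtained general lower bounds in terms of influence and the sensitivity graph. All of these hold against the static adversary, so they cannot separate the models. Kenyon and King [12] gave upper bounds for functions of small DNF or CNF width. Ben-David, Göös, Kothari and Watson [3] used the constant adversary, as a compromise between the other two, to study composition of randomized algorithms. We know of no earlier separation of $D^{\rm stat}$ from $D^{\rm dyn}$, even for a partial function.

The same issue arises in other models. The linear noisy broadcast protocols of [13] and [8] use the exact noise rate, while Feige and Kilian [6] and Newman [17] designed protocols that do not. Moitra, Perry and Wein [15] showed that seemingly helpful changes to a random graph can move the threshold for community detection.

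Our proofs use several known devices. The lower bound starts from the two-phase reduction of [7]. The function is made total by the cheat sheets of Aaronson, Ben-David and Kothari [1], including their use of AND–OR gadgets to shorten certificates. Other borrowed ideas are credited where they appear.

**1.3. Results.** The main result is that the logarithm in (1) is necessary (§§2 and 3). There is a total monotone function $f$ of $N$ variables, computable in polynomial time and independent of $p$, such that for all $Q\le1/3$:

(1) $D^{\rm stat}_Q(f)=\Theta(N\log(1/Q))$.

(2) $D^{\rm dyn}_Q(f)=\Theta(N\log(N/Q))$.

The upper bounds are attained by deterministic trees. These are the bounds proved in [7] for OR and for PARITY, respectively.

The underlying lower bound (Theorem 3.1) needs very little from the adversary. It suffices that each variable have a fixed probability in $[p,p+\eta]$ for its first $\Theta(\log N)$ queries and probability $p$ afterwards, where $\eta>0$ is any constant. Alternatively, if the adversary may react to earlier answers, all its probabilities can lie within $N^{-\Omega(1)}$ of $p$.

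The other two results hold for all functions, total or partial. They show that any separation must use both the adaptivity of the tree and the variation of the rates in time. The *schedule* of a root-leaf path is its sequence of queried variables, followed by its output.

(3) A tree of depth $T$ with at most $L$ schedules that works against the static adversary yields $D^{\rm dyn}(f)=O(T\log\log L)$ (§4). The dependence on $L$ is optimal. Nonadaptive trees lose only a constant factor.

(4) $D^{\rm const}(f)=\Theta(D^{\rm stat}(f))$ (§5). Thus the intermediate model of [3] is equivalent to the static one.

## 2. The separating function.

Under static noise, a cheap search finds each 1 of a sparse string with exactly the same probability, and so produces an unbiased sample of the 1's. Our function rewards such a sample. The sample is used to walk through a maze, and the walk ends at the address of a proof that the function value is 1.

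Let $t$ be a large power of 2, and put

$$m=t^{16},\qquad r=t^2m^2,\qquad K=tr,\qquad M=r^2,\qquad n=16M^3 .$$

The input consists of two strings $X$ and $U$ of $n$ variables each. Given $N$, we take the largest $t$ with $2n\le N$ and ignore the remaining variables. Thus $n=\Theta(N)$ and $\log t=\Theta(\log N)$.

*Haystacks.* The string $X$ is cut into $t$ *haystacks* of $h=n/t$ variables. Each haystack is cut into two halves, its *sides* 0 and 1. We call $X$ *sparse* if each haystack contains at most one 1, which is called a *needle*.

A *word* is an element of $\{0,1,*\}^t$. The *random word* of a sparse $X$ has independent letters. Its $j$th letter is $*$ if haystack $j$ is empty. Otherwise the letter is $*$ or the side of the needle, each with probability $1/2$.

*Mazes.* A *maze* has $t^{15}$ vertices, one of which is a fixed *entrance*. The *record* of a vertex consists of a successor vertex for each of the three letters and a *label* in $\{1,\dots,K\}$. A word thus leads from the entrance to some vertex. We say that $X$ and a maze have *key* $\kappa$ if $X$ is sparse and its random word leads to a vertex labeled $\kappa$ with probability at least $0.99$.

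*Memory.* The string $U$ will encode a string $Y$ of $M$ bits, the *memory*. For each of the $O(t^{15}\log t)$ bits that describe a maze, $Y$ contains an $m\times m$ *array*. The value of an array is 1 if some row consists entirely of ones, and 0 otherwise. These values define the maze of $Y$. Either value has a certificate of $m$ cells: a row of ones, or one zero in each row.

The memory also contains $K$ *sheets* of $m^2$ bits each. A sheet holds a flag bit, the description of a sparse string $X'$ by its needles, and a claimed value and certificate for every array. This takes $O(t^{31}\log^2t)\le m^2$ bits. The arrays and sheets together take $O(t^{67})\le M$ bits, and the rest of $Y$ is unused.

Sheet $\kappa$ is *valid* if all of the following hold:

- its flag is 1;
- $X=X'$;
- all its certificates agree with the arrays;
- $X'$ and the claimed maze have key $\kappa$.

*Boxes.* The string $U$ is cut into $M$ *boxes* of $\ell=16M^2$ variables. Let $G$ be the binary $M\times\ell$ matrix whose entry in row $a\in\{0,\dots,M-1\}$ and column $(\alpha,\beta)\in GF(4M)^2$ is the trace of $\beta\alpha^a$ over $GF(2)$. This is the powering construction of [2]. A nonzero polynomial of degree less than $M$ is nonzero at three quarters or more of the points $\alpha$. Therefore

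$$\lambda G\ \text{ has at least }3\ell/8\text{ ones, for every nonzero }\lambda\in GF(2)^M.\tag{2}$$

As in the coset coding of Ozarow and Wyner [19], the *content* of a box $u$ is $Gu\in GF(2)^M$.

Identify the boxes with the $r^2$ points of the plane $GF(r)^2$, and the indices $a$ with its $r^2$ nonvertical lines. The memory bit $Y_a$ is the sum modulo 2 of the $a$th content bits of the $r$ boxes on line $a$. It depends on $n/r$ variables of $U$.

Finally, $F(X,U)=1$ if and only if some sheet is valid. The probability in the definition of a key can be computed by dynamic programming, so $F$ is computable in polynomial time.

THEOREM 2.1. *For $Q\le 1/3$, a deterministic tree of depth $O(N\log(1/Q))$ computes $F$ with tolerance $Q$ against the static adversary.*

*Proof.* By majority voting it suffices to treat $Q=1/3$. The algorithm has three steps.

*Step 1.* Choose a constant $a$ with $(q/p)^a\le1/2$, and $b=O(\log n)$ with $(q/p)^b\le n^{-2}$. Query each variable of $X$ until the number of answers 1 minus the number of answers 0 reaches $-a$ or $b$. Select the variable in the second case.

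By the gambler's ruin formulas, a 0 takes $O(1)$ expected queries and is selected with probability at most $n^{-2}$. A 1 takes $O(\log n)$ expected queries and is selected with a probability $\rho\ge1/2$ that depends only on $p,a,b$.

Keep each selected variable with probability $1/(2\rho)$. Each such coin can be generated from $O(1)$ expected fair bits, and fair bits come from the noise by von Neumann's method. Form the word whose $j$th letter is the side of the first kept variable in haystack $j$, or $*$ if there is none.

If $X$ is sparse, this word is within statistical distance $1/n$ of the random word of $X$, and the expected cost is at most $Cn$ for a constant $C$. If the cost reaches $100Cn$, stop and output 0.

*Step 2.* Follow the word through the maze of $Y$, and let $\kappa$ be the label reached. Read sheet $\kappa$ and the cells of its certificates. Output 0 unless the sheet meets all the conditions for validity other than $X=X'$.

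This step needs $O(tm^2\log t)$ memory bits. Obtain each by querying its $n/r$ variables $O(\log n)$ times. The total cost is $O(n\log^2t/t)=o(n)$, and the probability of any error is $o(1)$.

*Step 3.* Test whether $X=X'$, and output 1 if so. This is an OR of $n$ literals, so by [7, Theorem 2.7] it costs $O(n)$ queries with error $0.01$.

If $F=0$, the algorithm outputs 1 only after an error in Step 2 or Step 3. If sheet $\kappa$ is valid, then $X$ and the true maze have key $\kappa$, and the algorithm outputs 1 with probability at least $0.97-o(1)$. □

## 3. The lower bound.

THEOREM 3.1. *Fix $\eta\in(0,q)$. There is a constant $c>0$ such that every probabilistic tree of depth at most $cN\log N$ errs on $F$ with probability at least $1/2-o(1)$, for some input and some adversary. The adversary can be required to have either one of the following forms.*

(a) *It fixes numbers $p_i\in[p,p+\eta]$ in advance. The first $k$ answers about $x_i$ are correct with probability $p_i$, and all later ones with probability $p$. Here $k=\Theta(\log N)$ is the same for all variables.*

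(b) *It is dynamic, but uses only probabilities in $[p,p+N^{-1/2000}]$.*

Here is the plan of the proof. The needles are secretly colored red and blue. The adversary arranges that a small fraction of the red needles, and none of the blue ones, behave exactly like zeros for their first $k$ queries. A shallow tree misses most of these, so the needles it finds are slightly more often blue than red. It cannot correct the imbalance, because it cannot tell the colors apart.

The maze reveals the key only to words that name nearly equal numbers of the two colors, and it leaks nothing else. The arrays make the maze expensive to read but cheap to certify. The boxes prevent the tree from reading much of the memory, although it can afford to query every input variable many times.

*Proof of Theorem 3.1.* Put $\delta=t^{-1/4}$ and $\Delta=t^{2/3}$. Let $B_\theta$ be the law of $k$ independent bits, each equal to 1 with probability $\theta$. Under static noise, the first $k$ answers about a 0 have law $B_q$.

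LEMMA 3.2. *For each of the forms (a) and (b) there are $k=\Theta(\log N)$, with $q^{-k}\le1/(2\delta)$, and a law $\nu$ on $\{0,1\}^k$ with the following property. A randomly chosen adversary of that form can give the first $k$ answers about a 1 the law $\nu$. It can also give them the law $(1-\delta)\nu+\delta B_q$.*

*Proof.* For (a), let $k=\lfloor\ln(1/\delta)/\ln(22/(\eta q))\rfloor$. Then both $q^{-k}$ and $(11/\eta)^k$ are at most $1/(2\delta)$. Put $\theta_j=p+\eta j/k$ for $0\le j\le k$, and let $\nu$ be the average of the laws $B_{\theta_j}$.

The probability of any string under $B_\theta$ is a polynomial of degree at most $k$ in $\theta$. Lagrange interpolation therefore gives $B_q=\sum_j\lambda_jB_{\theta_j}$, where $\sum_j\lambda_j=1$ and

$$|\lambda_j|=\prod_{i\ne j}\frac{|q-\theta_i|}{|\theta_j-\theta_i|}\le\frac{(k/\eta)^k}{j!\,(k-j)!}\le\left(\frac{2e}{\eta}\right)^k\le\frac{2^{-k}}{2\delta}.$$

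The numbers $(1-\delta)/(k+1)+\delta\lambda_j$ are thus nonnegative and sum to 1. Choosing $p_i=\theta_j$ with these probabilities gives the second law. Choosing $j$ uniformly gives the first.

For (b), let $\eta'=\sqrt\delta$, which is at most $N^{-1/2000}$ for large $N$ because $N=\Theta(t^{204})$. Let $\nu=B_{p+\eta'}$, and let $k$ be the largest integer with $(2/q)^k\le1/(2\sqrt\delta)$.

To produce the mixture, the adversary uses its conditional probabilities given the earlier answers about the same variable. After at most $k$ answers, the posterior weight of the component $B_q$ is at most $2\delta(2/q)^k\le\eta'$. The conditional probability of the answer 1 therefore lies in $[p,p+\eta']$. □

We next define two distributions $\mathcal D_0$ and $\mathcal D_1$ on pairs consisting of an input and an adversary.

*The haystacks and the noise.* Each haystack is independently empty with probability $1/2$. Otherwise it has one needle, with a uniform position and a uniform color, red or blue.

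The first $k$ answers about a blue needle have law $\nu$, and those about a red needle have law $(1-\delta)\nu+\delta B_q$. All other answers are correct with probability exactly $p$. The same joint law can be described as follows. Each red needle is *shy* with probability $\delta$, and all other needles are *visible*. The first $k$ answers have law $B_q$ for a shy needle and $\nu$ for a visible one.

*The test.* A word *names* the needle in haystack $j$ if its $j$th letter is the side of that needle. The word *passes* if every letter other than $*$ names a needle, and the numbers of red and of blue needles named are both within $\Delta$ of $t/8$.

For fixed haystacks and colors, passing is decided by an automaton with at most $t^4$ states. It remembers the number of letters read, together with either the two counts or the fact that a wrong letter has occurred.

*The maze.* Choose $\kappa$ uniformly from $\{1,\dots,K\}$. Take $t^{15}$ abstract *nodes*: $t^7$ *live* copies of each state of the automaton, and the rest *dead*.

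For a live node that has read fewer than $t$ letters, the successor under each letter is a uniform copy of the next state. For any other node, the successors are uniform dead nodes. All these choices are independent. Copies of accepting states get label $\kappa$, and all other nodes get label 1.

Map the nodes to the vertices by a uniform bijection that takes one fixed copy of the initial state to the entrance.

*The memory.* In each array, mark one uniform cell in every row, and choose one uniform row. The marked cell of that row is *special*. Unmarked cells hold 1. Marked cells hold 0, except that the special cell holds the appropriate bit of the maze. The array then has that bit as its value.

Under $\mathcal D_0$ all sheets are zero. Under $\mathcal D_1$ sheet $\kappa$ instead holds the flag 1, the true $X$, and correct values and certificates. Unused memory bits are zero.

*The boxes.* Choose the contents uniformly subject to encoding $Y$. Then choose each box uniformly subject to its content, which is possible because $G$ has full rank by (2).

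Under $\mathcal D_0$ we always have $F=0$. Averaged over the haystacks, the random word names a binomial number of needles of each color, with parameters $t$ and $1/8$. It therefore passes with probability $1-o(1)$. By Markov's inequality, $X$ and the maze have key $\kappa$ with probability $1-o(1)$. Hence $F=1$ with probability $1-o(1)$ under $\mathcal D_1$.

It remains to show that a tree of depth at most $kn/20$ accepts with the same probability, up to $o(1)$, under $\mathcal D_0$ and $\mathcal D_1$. Following [7], we replace the tree by an algorithm with two phases.

(A) It receives the first $k$ answers about every variable of $X$. For every variable of $U$ it receives a *hint*, which is the value of the variable flipped independently with probability $\delta$.

(B) It adaptively makes at most $n/20$ exact queries.

Such an algorithm can simulate the tree. At most $n/20$ variables are queried more than $k$ times, and their later answers can be generated from their exact values. To generate the first $k$ answers about a variable of $U$ (compare [8]), put

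$$R_1=\frac{(1-\delta)B_p-\delta B_q}{1-2\delta},\qquad R_0=\frac{(1-\delta)B_q-\delta B_p}{1-2\delta}.$$

These are probability laws because $(p/q)^k\le1/(2\delta)$. Sampling from $R_y$ on hint $y$ gives $B_p$ for a 1 and $B_q$ for a 0.

The next three lemmas remove the boxes, the arrays and the maze in turn.

LEMMA 3.3. *The two-phase algorithm can be simulated, under either distribution and to within statistical distance $o(1)$, by an algorithm that has the same access to $X$, has no access to $U$, and makes fewer than $r$ exact queries to $Y$.*

*Proof.* Consider one box $u$, and a view $\omega$ consisting of its hints and at most $\ell/4$ exact values. Suppose first that $u$ is uniform, with no constraint. Given $\omega$, the unqueried variables independently differ from their hints with probability $\delta$. By (2), every nonzero $\lambda$ satisfies

$$\left|E\big[(-1)^{\lambda Gu}\mid\omega\big]\right|\le(1-2\delta)^{\ell/8}\le e^{-4\delta M^2}.$$

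Fourier inversion now gives, for every content $z$,

$$\left|2^M\Pr\{Gu=z\mid\omega\}-1\right|\le2^Me^{-4\delta M^2}\le e^{-M}.$$

By Bayes' rule, conditioning on $Gu=z$ changes the probability of $\omega$ by a factor within $1\pm e^{-M}$.

The simulator generates the hints and the first $\ell/4$ exact values of each box from the unconstrained law. It then *opens* the box: it obtains the content, and generates later values from the true conditional law. For any fixed contents, the real and simulated probabilities of a transcript differ by a factor $(1\pm e^{-M})^M=1\pm o(1)$.

The contents can be generated as the boxes are opened. The $a$th content bit of a newly opened box is a fresh fair bit, unless this box is the last one on line $a$ to be opened. In that case the simulator queries $Y_a$, which determines the bit.

At most $(n/20)/(\ell/4)=r^2/5$ boxes are opened. Any $r$ distinct lines cover at least $r^2-\binom r2>r^2/2$ points. Hence fewer than $r$ bits of $Y$ are queried. □

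The two distributions of $(X,Y)$ differ only in sheet $\kappa$. It now suffices to prove the following statement about the algorithm of Lemma 3.3.

$$\text{Under }\mathcal D_0,\text{ it queries sheet }\kappa\text{ with probability }o(1).\tag{3}$$

From here on we work under $\mathcal D_0$.

LEMMA 3.4. *With probability $1-O(1/t)$, the algorithm queries at most $t^3$ special cells.*

*Proof.* Consider groups of $m$ items, each group containing one independent uniform target. Suppose that a probe reveals only whether an item is a target. A probe into a group with fewer than $m/2$ earlier probes finds a new target with probability at most $2/m$. The number of groups receiving at least $m/2$ probes is at most $2/m$ times the number of probes. So the expected number of targets found is at most $4/m$ times the expected number of probes.

Apply this with rows as groups and marked cells as targets, fixing all other random choices. The expected number of marked cells queried is at most $4r/m$.

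Now fix everything except the special rows, and apply it with arrays as groups. Here a row is probed when its marked cell is queried. The expected number of special cells queried is at most $16r/m^2=16t^2$. Markov's inequality completes the proof. □

A simulator can choose the marked and special cells itself, and needs the maze only when a special cell is queried. At a cost of $O(1/t)$ in probability, we may thus assume that the algorithm reads at most $t^3$ records of the maze and has no other access to the arrays. We may also assume that it reads no record twice.

Call a vertex *seen* if it is the entrance or has occurred in a request or an answer. The *blank oracle* answers every request with label 1 and three distinct, uniformly chosen, unseen vertices. In a run with this oracle, the exposed edges form a forest. If the algorithm reads the record of a vertex at depth $t$ below the entrance, we say that it *submits* the word spelled by the path to that vertex.

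The next lemma hides a graph behind random names, in the manner of [4].

LEMMA 3.5. *A run with the real maze and a run with the blank oracle can be coupled so that, except with probability $O(1/t)$, they agree until the latter submits a passing word.*

*Proof.* Fix the haystacks, the colors, the answers of phase (A), and $\kappa$. Expose the successors and the bijection only as they are needed. At most $4t^3+1$ vertices are ever seen. There are two kinds of accident.

First, the algorithm may request an unseen vertex that turns out to be live. Its node is uniform among the unseen nodes, so this has probability at most $t^{11}/(t^{15}-4t^3-1)$ per request.

Second, a newly drawn successor may be a node that has already been seen. It is uniform in a set of at least $t^7$ nodes, so this has probability at most $(4t^3+1)/t^7$ per successor.

The probability of any accident is thus $O(1/t)$. Until one occurs, every successor is an unseen node and is mapped to a uniform unseen vertex, just as with the blank oracle. Moreover, the only live vertices seen are the descendants of the entrance at depth at most $t$. Each is a copy of the state reached on the letters of its path. So every label read is 1 until a passing word is submitted. □

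The blank oracle is independent of the haystacks and their colors. The algorithm must therefore find a passing word from its access to $X$ alone.

LEMMA 3.6. *Suppose that an algorithm receives the first $k$ answers about each variable of $X$, makes at most $n/20$ exact queries to $X$, and submits at most $t^3$ words. Then the probability that one of the words passes is $o(1)$.*

*Proof.* Fix the coins of the algorithm, and give it the positions of all visible needles for free.

Consider a haystack in which no needle is yet known. It is either empty, which has prior probability $1/2$, or has a shy needle at some position not yet queried exactly. Each such position has prior probability $\delta/(4h)$. The answers of phase (A) have the same law in all these cases.

Hence each exact query finds a new shy needle with conditional probability at most $\delta/(2h)$. The number found is dominated by a binomial variable of mean at most $\delta t/40$. With probability $1-o(1)$ it is at most $\delta t/20$.

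Condition on a final view in which this bound holds. The view imposes a separate condition on each haystack, so the haystacks remain independent. A haystack with no known needle is nonempty with probability at most $\delta/2$. The answers about a visible needle have law $\nu$ whatever its color. Thus each visible needle is blue with probability $1/(2-\delta)$ and red with probability $(1-\delta)/(2-\delta)$.

Fix a submitted word. Suppose that it has more than $\Delta$ letters other than $*$ at haystacks with no known needle. Then it passes with probability at most $2^{-\Delta}$.

Otherwise it names at most $\delta t/20+\Delta$ shy needles. To pass, it must name at least $t/4-2\Delta$ needles, and hence at least $t/5$ visible ones. Among the visible needles named, the excess of blue over red is a sum of at most $t$ independent signs. Its mean is at least

$$\frac t5\cdot\frac{\delta}{2-\delta}\ge\frac{\delta t}{10}.$$

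By Hoeffding's inequality, this excess is at least $\delta t/10-\Delta$ except with probability $e^{-\Delta^2/(2t)}$. The excess among all needles named is then at least

$$\delta t/20-2\Delta>2\Delta,$$

since $\delta t=t^{3/4}$ and $t$ is large. In that case the word does not pass.

Each word therefore passes with probability $e^{-\Omega(t^{1/3})}$. A union bound over the $t^3$ words proves the lemma. □

With the blank oracle, the view of the algorithm is independent of $\kappa$. It queries fewer than $r$ sheets, so it queries sheet $\kappa$ with probability at most $r/K=1/t$. Together with Lemmas 3.4–3.6, this proves (3).

The tree therefore errs with probability at least $1/2-o(1)$ on the equal mixture of $\mathcal D_0$ and $\mathcal D_1$. Some fixed input and adversary make it err at least this often. Since $kn/20=\Theta(N\log N)$, Theorem 3.1 follows. □

THEOREM 3.7. *For $Q\le1/3$,*

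$$D^{\rm stat}_Q(F)=\Theta(N\log(1/Q))\qquad\text{and}\qquad D^{\rm dyn}_Q(F)=\Theta(N\log(N/Q)).$$

*The same bounds hold for a monotone function of $2N$ variables.*

*Proof.* Take an input in the support of $\mathcal D_1$ with $F=1$, and fix all variables other than the zeros of $X$. What remains is the negation of an OR of at least $n-t$ variables. By [7, Theorem 2.1], both depths are $\Omega(N\log(1/Q))$. The remaining bounds come from Theorems 2.1 and 3.1, and from reading every variable $O(\log(N/Q))$ times.

For the monotone function, use pairs $(x_i,x_i')$. Let $F^+$ be 1 if some pair is $(1,1)$. Otherwise let it be 0 if some pair is $(0,0)$, and $F(x)$ in the remaining case. Raising a bit of an input with $F^+=1$ always leaves a pair equal to $(1,1)$, so $F^+$ is monotone.

A constant number of queries tests a given pair with error at most $q$. The OR algorithm of [7] tolerates a dynamic adversary, so the two tests on pairs cost $O(N\log(1/Q))$. Conversely, substituting $x_i'=1-x_i$ turns a tree for $F^+$ into a tree for $F$ in either model. □

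## 4. Trees with few schedules.

The algorithm of §2 uses its noisy answers to choose among exponentially many routes. We now show that this is essential. In this section and the next, $f$ may be partial.

THEOREM 4.1. *Suppose that $f$ is computed with tolerance $1/3$ against the static adversary by a distribution over deterministic trees, each of depth at most $T$ and with at most $L$ schedules, where $L\ge4$. Then $D^{\rm dyn}(f)=O(T\log\log L)$. The factor $\log\log L$ cannot be replaced by one of smaller order in $L$.*

The simulation does not try to reproduce static answers. It replaces each answer by an unbiased estimate of its mean, and feeds the estimates to the multilinear extension of the tree. The estimates may fall outside $[0,1]$, so some branches receive negative weights. We sample according to absolute values, as is done with quasiprobabilities [20], and bound the resulting distortion by hypercontractivity.

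The estimates come from the randomized telescoping of McLeish [14] and of Rhee and Glynn [22].

LEMMA 4.2. *Let $0<\gamma\le 1/2$. With $O(\log(1/\gamma))$ expected queries to a variable $x$, one can compute a real number $W$ such that $E[W]=x$ and $E[(W-x)^2]\le4\gamma$ against every dynamic adversary.*

*Proof.* In stage $j=1,2,\dots$, compute the majority $A_j$ of $O(j+\log(1/\gamma))$ fresh answers. Take enough answers that $A_j\ne x$ with probability at most $\gamma8^{-j}$, whatever the past. Then toss a fair coin to decide whether to continue. Let $J$ be the last stage, and put

$$W=A_1+\sum_{j\ge1}2^j\,\mathbf 1[J>j]\,(A_{j+1}-A_j).$$

The expected cost is as stated.

The $j$th term of the sum has second moment at most $4^j\cdot2^{-j}\cdot2\gamma8^{-j}=2\gamma4^{-j}$. So the series converges in $L^2$, and

$$\|W-x\|_2\le\sqrt{\gamma/8}+\sqrt{2\gamma}\le2\sqrt\gamma.$$

Let $a_j=E[A_j\mid J\ge j]$. The $j$th coin is tossed after $A_j$ is determined, so $E[A_j\mid J>j]=a_j$ as well. The $j$th term therefore has mean $a_{j+1}-a_j$, and $E[W]=\lim a_j=x$. □

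We use the following case of the general hypercontractivity theorem [18, Chap. 10]. Let $y_1,\dots,y_T$ be independent bits with means $\mu_j\in\{p,q\}$. Let $H(z)=\sum_Sc_S\prod_{j\in S}(z_j-\mu_j)$ take only the values 0 and 1 on $\{0,1\}^T$. Then for $0<\varepsilon<1/2$,

$$\sum_Sc_S^2\,(\varepsilon pq^2)^{|S|}\le\big(E[H(y)]\big)^{2(1-\varepsilon)}.\tag{4}$$

This says that the noise operator with parameter $\sqrt{\varepsilon q}$ is a contraction from $L^{1/(1-\varepsilon)}$ to $L^2$.

*Proof of Theorem 4.1.* Put $\varepsilon=1/(20\ln(3L))$ and $v=\varepsilon pq^2$. Sample one of the deterministic trees, and pad all its paths to length $T$ with queries to $x_1$. A schedule now has $T+1$ symbols.

For a sequence $\pi$ of $j$ symbols, consider the indicator that the tree, given answers $y_1,\dots,y_{j-1}$, produces a schedule beginning with $\pi$. Let $H_\pi$ be its multilinear extension, and let $H_\pi=1$ for the empty sequence. Summing over the possible next symbols $s$ gives the polynomial identity

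$$\sum_sH_{\pi s}=H_\pi.\tag{5}$$

The simulator builds a schedule one symbol at a time. When the $j$th symbol is a variable, it applies Lemma 4.2 to that variable with $\gamma=v/4$, and records $Z_j=q+(p-q)W$. Having built $\pi$, it chooses the next symbol $s$ with probability proportional to $|H_{\pi s}(Z)|$. The last symbol is its output.

By induction, $H_\pi(Z)\ne0$ for the current $\pi$. By (5), the choice is therefore well defined, and $s$ is chosen with probability at most $|H_{\pi s}(Z)|/|H_\pi(Z)|$.

Fix an input, an adversary and a complete schedule $\sigma$. Let $E_\sigma$ denote expectation in the experiment where the choices of symbols are forced to follow $\sigma$. The probability that the simulator produces $\sigma$ is the $E_\sigma$-expectation of the product of its choice probabilities. The upper bounds on these telescope, so

$$\Pr\{\text{the simulator produces }\sigma\}\le E_\sigma|H_\sigma(Z)|.$$

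Let $\mu_j$ be $p$ if the $j$th variable of $\sigma$ is 1, and $q$ otherwise. In the forced experiment, $Z_j$ has mean $\mu_j$ and variance at most $v$, conditionally on the past. We claim that every multilinear $H=\sum_Sc_S\prod_{j\in S}(z_j-\mu_j)$ satisfies

$$E_\sigma[H(Z)^2]\le\sum_Sc_S^2v^{|S|}.$$

Indeed, write $H=H'+(z_T-\mu_T)H''$, where $H'$ and $H''$ do not involve $z_T$. Conditioning on the past gives $E_\sigma[H^2]\le E_\sigma[H'^2]+vE_\sigma[H''^2]$, and the claim follows by induction on $T$.

Let $P_\sigma=E[H_\sigma(y)]$ be the probability of $\sigma$ under static noise. By the Cauchy–Schwarz inequality and (4), the simulator produces $\sigma$ with probability at most $P_\sigma^{1-\varepsilon}$.

Suppose that the sampled tree errs with probability $Q'$ under static noise. Sum over its at most $L$ wrong schedules. By Hölder's inequality, the simulator errs with probability at most $L^\varepsilon (Q')^{1-\varepsilon}$. Averaging over the tree and using concavity bounds the error by

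$$(3L)^\varepsilon/3<0.36.$$

The expected number of queries is $O(T\log(1/\varepsilon))=O(T\log\log L)$. Stop at 100 times this bound, which raises the error to at most $0.37$. The majority of a constant number of runs then has tolerance $1/3$.

For optimality, the tree of Theorem 2.1 has at most $2^{O(N)}$ schedules. Given a large $L$, choose $N=\Theta(\log L)$ so that it has at most $L$. By Theorem 3.1, the loss is $\Omega(\log N)=\Omega(\log\log L)$. □

A nonadaptive tree has at most two schedules. In particular, the counting problem of §1.1 has dynamic depth $O(N)$.

## 5. Unknown constant error rates.

The adversary of Theorem 3.1(a) changes the rate of each variable at most once. Without that one change, it would gain only a constant factor.

THEOREM 5.1. *For every $f$, $D^{\rm const}(f)=\Theta(D^{\rm stat}(f))$.*

We use a *Bernoulli factory* for a linear function (Nacu and Peres [16]; see also Huber [11]). Given independent tosses of a coin whose unknown heads probability $\theta$ is at most $1/8$, it produces a toss with heads probability exactly $4\theta$. The expected number of tosses it uses is bounded by an absolute constant.

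*Proof.* The static adversary is a constant adversary, so only the upper bound needs proof. It suffices to simulate one static answer exactly, with $O(1)$ expected queries. Truncation and repetition then give a bound on the depth, as in §4.

Write the variable as $x=\pm1$. By taking majorities of constant size, we obtain independent answers with a common unknown error probability $\alpha\le1/16$. Two such answers disagree with probability $2\alpha(1-\alpha)$. The factory therefore supplies coins with heads probability $8\alpha(1-\alpha)$.

Recall that $\sum_j\binom{2j}jz^j=(1-4z)^{-1/2}$. Choose $j\ge0$ with probability $\binom{2j}j8^{-j}/\sqrt2$, a law with finite mean, and toss $j$ of these coins. They are all heads with probability

$$\frac1{\sqrt2}\sum_j\binom{2j}j\big(\alpha(1-\alpha)\big)^j=\frac1{\sqrt2\,(1-2\alpha)}.$$

In that case return a fresh answer, which has mean $(1-2\alpha)x$. Otherwise return a uniform sign.

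The result has mean $x/\sqrt2$, whatever $\alpha$ is. A majority of a constant number of such results is correct with a known probability that is at least $p$. Flipping it with a suitable probability makes this exactly $p$. □

## 6. Extensions and open problems.

Let $R$ denote bounded-error randomized query complexity without noise. It is observed in [3] that $R(f\circ g)=O(D^{\rm const}(f)R(g))$ for all partial Boolean functions $f$ and $g$. By Theorem 5.1, $D^{\rm stat}(f)$ may be used in its place. Thus $F$ can be evaluated with $O(N)$ calls to bounded-error subroutines, provided that the calls to each subroutine are independent and identically distributed. By Theorem 3.1, the number rises to $\Theta(N\log N)$ if their error rates may drift.

We have not characterized noisy depth for general functions, the problem posed in [7]. Theorem 3.7 shows that it is really two problems. No single quantity describes both models to within a factor $o(\log N)$, even for total monotone functions.

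Our function was built for the purpose, and the constant in its lower bound is very small. It would be interesting to know whether the models differ on a familiar function. We also do not know whether coins help against a dynamic adversary at depths above $N$. Does every $f$ have a deterministic tree of depth $O(N+D^{\rm dyn}(f))$ in that model?

## REFERENCES

[1] S. AARONSON, S. BEN-DAVID, AND R. KOTHARI, *Separations in query complexity using cheat sheets*, in 48th Annual Symposium on Theory of Computing, pp. 863–876, 2016.

[2] N. ALON, O. GOLDREICH, J. HÅSTAD, AND R. PERALTA, *Simple constructions of almost k-wise independent random variables*, Random Structures Algorithms, 3 (1992), pp. 289–304.

[3] S. BEN-DAVID, M. GÖÖS, R. KOTHARI, AND T. WATSON, *When is amplification necessary for composition in randomized query complexity?*, in APPROX/RANDOM, 2020; arXiv:2006.10957.

[4] A. M. CHILDS, R. CLEVE, E. DEOTTO, E. FARHI, S. GUTMANN, AND D. A. SPIELMAN, *Exponential algorithmic speedup by a quantum walk*, in 35th Annual Symposium on Theory of Computing, pp. 59–68, 2003.

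[5] W. EVANS AND N. PIPPENGER, *Average-case lower bounds for noisy Boolean decision trees*, SIAM J. Comput., 28 (1998), pp. 433–446.

[6] U. FEIGE AND J. KILIAN, *Finding OR in a noisy broadcast network*, Inform. Process. Lett., 73 (2000), pp. 69–75.

[7] U. FEIGE, P. RAGHAVAN, D. PELEG, AND E. UPFAL, *Computing with noisy information*, SIAM J. Comput., 23 (1994), pp. 1001–1018.

[8] N. GOYAL, G. KINDLER, AND M. SAKS, *Lower bounds for the noisy broadcast problem*, SIAM J. Comput., 37 (2008), pp. 1806–1841.

[9] Y. GU, X. LI, AND Y. XU, *Tight bounds for noisy computation of high-influence functions, connectivity, and threshold*, in Conference on Learning Theory, 2025; arXiv:2502.04632.

[10] ———, *A unified lower bound on the noisy query complexity of Boolean functions*, arXiv:2606.11448, 2026.

[11] M. HUBER, *Nearly optimal Bernoulli factories for linear functions*, Combin. Probab. Comput., 25 (2016), pp. 577–591.

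[12] C. KENYON AND V. KING, *On Boolean decision trees with faulty nodes*, Random Structures Algorithms, 5 (1994), pp. 453–464.

[13] E. KUSHILEVITZ AND Y. MANSOUR, *Computation in noisy radio networks*, in 9th Annual Symposium on Discrete Algorithms, pp. 236–243, 1998.

[14] D. MCLEISH, *A general method for debiasing a Monte Carlo estimator*, Monte Carlo Methods Appl., 17 (2011), pp. 301–315.

[15] A. MOITRA, W. PERRY, AND A. S. WEIN, *How robust are reconstruction thresholds for community detection?*, in 48th Annual Symposium on Theory of Computing, pp. 828–841, 2016.

[16] Ş. NACU AND Y. PERES, *Fast simulation of new coins from old*, Ann. Appl. Probab., 15 (2005), pp. 93–115.

[17] I. NEWMAN, *Computing in fault tolerance broadcast networks*, in 19th Annual Conference on Computational Complexity, pp. 113–122, 2004.

[18] R. O'DONNELL, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

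[19] L. H. OZAROW AND A. D. WYNER, *Wire-tap channel II*, AT&T Bell Labs. Tech. J., 63 (1984), pp. 2135–2157.

[20] H. PASHAYAN, J. J. WALLMAN, AND S. D. BARTLETT, *Estimating outcome probabilities of quantum circuits using quasiprobabilities*, Phys. Rev. Lett., 115 (2015), 070501.

[21] R. REISCHUK AND B. SCHMELTZ, *Reliable computation with noisy circuits and decision trees – a general n log n lower bound*, in 32nd Annual Symposium on Foundations of Computer Science, pp. 602–611, 1991.

[22] C.-H. RHEE AND P. W. GLYNN, *Unbiased estimation with square root convergence for SDE models*, Oper. Res., 63 (2015), pp. 1026–1043.
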